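# A Square-Root Law for Core Stability under Agent Deletion in Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller who faces a hedonic game with an empty core can delete agents until a core stable partition exists. We determine, up to a factor $n^{o(1)}$, how many of the $n$ agents can be kept in the worst case. Scarf's lemma implies that $\sqrt n$ agents can always be kept. Our main result is that this is essentially optimal already for additively separable preferences. For every $\varepsilon>0$ and all large $n$, there is such a game, with asymmetric integer utilities of polynomial size, in which no set of more than $n^{1/2+\varepsilon}$ agents has a core stable partition. Moreover, approximating the number of agents that can be kept within a factor $n^{1/2-\varepsilon}$ is $\Sigma_2^P$-hard under randomized reductions, while a factor $\sqrt n$ is immediate. Both results extend to fractional hedonic games with positive and negative utilities.

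## 1 Introduction

In a hedonic game [3, 8], agents are split into coalitions, and each agent cares only about the members of his own coalition. A partition is *core stable* if no group of agents would all be better off in a coalition of their own. Such a partition may fail to exist even for five agents with additive preferences.

Chen, Guttmann, Mustajbašić, and Simola [9] recently introduced *control* in hedonic games. Their controller adds or deletes agents to obtain a stable partition in which a given agent has company, a given pair is together, or everybody is together. They classify the complexity of deciding whether a given budget suffices. All three goals require that the remaining agents have a stable partition at all. This raises a more basic question:

> How many agents can a controller keep if those who remain must have a core stable partition?

Familiar cases suggest that most agents can stay. In Stable Roommates with strict preferences, two thirds of the agents can always be kept [23]. Under friend-oriented preferences nobody has to leave [12]. The standard additive games with empty cores rely on small gadgets, which a single deletion disables.

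We show that in the worst case almost everybody has to leave.

**Our contributions.** Let $\kappa(I)$ be the largest number of agents of a game $I$ whose subgame has a core stable partition.

- Every hedonic game with $n$ agents satisfies $\kappa(I)\ge\sqrt n$ (Theorem 1). This is a short consequence of Scarf's lemma.
- For every $\varepsilon>0$ and all large $n$, some *additive* game satisfies $\kappa(I)\le n^{1/2+\varepsilon}$ (Theorem 2). This is our main result. In these games, achieving any of the three goals of [9] under core stability requires deleting all but at most $n^{1/2+\varepsilon}$ agents.
- For additive games, it is $\Sigma_2^P$-hard under randomized reductions to distinguish $\kappa(I)\ge n^{1-\varepsilon}$ from $\kappa(I)\le n^{1/2+\varepsilon}$ (Theorem 3). Thus, unless $\Sigma_2^P\subseteq\mathsf{BPP}$, the estimate $\sqrt n$, which ignores the preferences, has essentially the best approximation ratio attainable in polynomial time.

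Our constructions use asymmetric utilities of both signs. They also work as fractional hedonic games (Corollary 1). Table 1 summarizes the worst-case bounds.

| Preferences | IR | NS | IS | CS |
|---|---|---|---|---|
| Friend-oriented | $n$ | $1$ | $n$ | $n$ |
| Additive | $n$ | $1$ | $\ge\sqrt n$ [T1] | $n^{1/2+o(1)}$ [T1, T2] |
| Unrestricted | $n$ | $1$ | $\ge\sqrt n$ [T1] | $n^{1/2+o(1)}$ [T1, T2] |

*Table 1: The number of agents, out of $n$, that can be kept in the worst case under individual rationality (IR), Nash stability (NS), individual stability (IS), and core stability (CS). Unmarked entries follow from Observation 1.*

The difficulty in Theorem 2 is that the controller may delete any auxiliary agent we introduce. We deal with this in two steps. First, we design a game in which agents of many different roles form *committees* of about $\sqrt n$ members, and only $O(\log n)$ committees can coexist in a stable partition. The controller can escape this game by deleting an entire role. We therefore overlay many copies of it, so that each agent plays different roles in different copies, and then recurse.

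**Related work.** Deleting agents to obtain stability goes back at least to Tan [23], who solved the problem for Stable Roommates in polynomial time. Boehmer et al. [7], Bérczi et al. [5], and Chen and Schlotter [10] study further control problems for stable matchings. The analogue for cooperative matching games is the vertex-stabilizer problem [16]. With capacities, the number of *deleted* vertices is hard to approximate [14]. The remainder core of Kovalenkov and Wooders [17] also sets some players aside, in large games in which small groups suffice. Igarashi et al. [15] ask the opposite question of whether stability survives deletions.

For additive hedonic games, deciding whether the core is nonempty is $\Sigma_2^P$-complete [25, 21]. This is the problem of distinguishing $\kappa(I)=n$ from $\kappa(I)<n$, and the $\Sigma_2^P$-hardness results of [9] are derived from it. We know of no earlier additive games with $\kappa(I)=o(n)$.

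Theorem 1 uses the version of Scarf's lemma due to Aharoni and Fleiner [1]. Rounding Scarf's fractional solutions is an established technique [19, 11, 6]. In Theorem 2, the overlay uses the hypergraphs of Erdős, Frankl, and Rödl [13], which build on Behrend's construction [4], with the random coloring of Mubayi and Verstraëte [18]. We also use the polynomial designs of Nisan and Wigderson [20].

**Outline of the paper.** Section 2 contains definitions. Section 3 proves the lower bound and states three combinatorial lemmas. Section 4 proves the main theorem, and Section 5 proves the hardness result. Section 6 lists open questions. Proofs of statements marked (★) are in the appendix.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and use $\log$ for the binary logarithm.

A *hedonic game* $I$ consists of a set $V$ of $n$ agents, each with a weak order over the *coalitions* (nonempty subsets of $V$) that contain him. For $U\subseteq V$, the *subgame* $I[U]$ restricts these orders to subsets of $U$. For a partition $\Pi$, we write $\Pi(a)$ for the coalition of agent $a$.

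**Preference representations.** In an *additive* game, agent $a$ has a utility $\mu_a(b)$ for each agent $b$, with $\mu_a(a)=0$. He ranks coalitions by $\mu_a(C)=\sum_{b\in C}\mu_a(b)$. In the *fractional* game with the same utilities [2], he ranks them by $\mu_a(C)/|C|$. An additive game is *friend-oriented* if every utility for another agent is $n$ (a friend) or $-1$ (an enemy).

**Stability concepts.** A coalition is *individually rational* (IR) if none of its members strictly prefers being alone. A coalition $C$ *blocks* $\Pi$ if every $a\in C$ strictly prefers $C$ to $\Pi(a)$. A partition $\Pi$ is

- *IR* if all its coalitions are IR;
- *core stable* (CS) if no coalition blocks it;
- *Nash stable* (NS) if no agent $a$ strictly prefers $C\cup\{a\}$ to $\Pi(a)$ for any $C\in\Pi\cup\{\emptyset\}$;
- *individually stable* (IS) if every such improving move makes some member of $C$ strictly worse off.

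Each of the last three properties implies IR.

**The control problem.** We study the following optimization problem.

> **Max Stable Subgame**
> **Input:** A hedonic game $I$.
> **Task:** Compute $\kappa(I)=\max\{|U| : I[U]\text{ has a CS partition}\}$.

**Example 1** (cf. [24]). Place five agents on a cycle. Each has utility $2$ for his successor, $1$ for his predecessor, and $-4$ for the other two agents. The IR coalitions are the singletons and the adjacent pairs. Hence every IR partition leaves some agent alone, and he blocks together with his predecessor. After deleting agent $5$, the partition $\{\{1,2\},\{3,4\}\}$ is CS. Thus $\kappa=4$.

## 3 Structural Observations

In this section, we settle the easy entries of Table 1, prove the lower bound, and collect the combinatorial objects needed for the upper bound.

**Observation 1.** *Every hedonic game has an IR partition. Every friend-oriented game has a partition that is CS and IS. For every $n$, some friend-oriented game with $n$ agents has no NS partition in any subgame with at least two agents.*

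*Proof.* The partition into singletons is IR. Friend-oriented games have strictly core stable partitions [12], and these are CS and IS. For the last statement, let $j$ be a friend of $i$ exactly when $j>i$. In every subgame, only the partition into singletons is IR. If there are at least two agents, then the smallest one wants to join another. ∎

**The lower bound.** We use the following theorem of Aharoni and Fleiner [1]. Suppose that every vertex of a finite hypergraph strictly orders the edges containing it. Then there are edge weights $x_e\ge0$, summing to at most $1$ at each vertex, such that every edge $e$ contains a vertex $v$ with
$$\sum_{f\ni v,\ f\succeq_v e}x_f=1.$$

**Theorem 1.** *Every hedonic game with $n$ agents has a subgame with at least $\sqrt n$ agents that admits a partition which is both CS and IS.*

*Proof.* Break ties in the preferences in favor of larger coalitions, and then arbitrarily. A partition that is CS for the refined preferences is CS and IS for the original ones.

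Apply the theorem above to the hypergraph of all coalitions, and let $\mathcal F$ be the support of $x$. Taking $e=\{v\}$ shows that the weights sum to exactly $1$ at every agent. Moreover, every coalition $e$ has a member who weakly prefers each of his coalitions in $\mathcal F$ to $e$. Hence every family of disjoint coalitions from $\mathcal F$ is a CS partition of its union.

Let $r$ be the largest size of a coalition in $\mathcal F$. Extend one such coalition to a maximal disjoint subfamily of $\mathcal F$, with union $U$. Then $|U|\ge r$, and every coalition in $\mathcal F$ meets $U$. Therefore
$$n=\sum_e x_e|e|\le r\sum_e x_e\le r|U|\le|U|^2. \qquad ∎$$

**Three combinatorial tools.** In each of the next three lemmas, a randomized polynomial-time algorithm produces the required objects. Its failure probability is at most $N^{-2}$ in Lemmas 1 and 2, and at most $T^{-L}$ in Lemma 3.

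The first object is a graph with small common neighborhoods and many edges between any two large sets.

**Lemma 1 (★).** *Let $N$ be large, $d=\lceil\log N\rceil$, and $z=\lceil32d\sqrt N\rceil$. There is a bipartite graph $\Gamma$ between two $N$-element sets $B$ and $W$ such that*

- *(a) any two distinct vertices of $B$ have fewer than $2d$ common neighbors;*
- *(b) for every $W'\subseteq W$ with $|W'|\ge z$, fewer than $z$ vertices of $B$ have fewer than $d$ neighbors in $W'$.*

The second is an expanding graph whose adjacency can be read from short binary codes.

**Lemma 2 (★).** *For large $N$, there are positive integers $k,\Delta,D\le N^{o(1)}$ and $r\le N^{1/2+o(1)}$ with the following property. Let $G_1,\dots,G_\Delta,Y$ be disjoint $N$-element sets, and let $m=r\Delta$. We can assign a $k$-element set $S_g\subseteq[D]$ to each $g\in\bigcup_iG_i$, and distinct codes $\lambda_y\in\{0,1\}^D$ to the elements $y\in Y$, such that the following holds. Call $g$ and $y$ linked if $\lambda_y$ equals $1$ on all of $S_g$. Then*

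- *(a) every $y$ is linked to at most $r$ elements of each $G_i$;*
- *(b) if $X$ consists of $r$ elements from each $G_i$, then fewer than $m$ elements of $Y$ are linked to no element of $X$.*

The third is the construction in [18, Section 2], with the number of colors allowed to grow. We include its proof for completeness.

**Lemma 3 (★).** *For every $\eta\in(0,1/2)$ there is $\gamma>0$ such that the following holds for all large $T$ and all positive integers $\rho\le T^\gamma$. Let $L=\lfloor T^{1/2+\eta}\rfloor$. There are at most $L$ subsets of $[T]$, called lines, and a coloring $\chi_\ell:\ell\to[\rho]$ of each line $\ell$, such that*

- *(a) two points lie on at most one common line, and every set of at least two pairwise collinear points lies on a line;*
- *(b) for every set $P$ of $L$ points, some line $\ell$ satisfies $\chi_\ell(P\cap\ell)=[\rho]$.*

## 4 Additive Preferences

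In this section, we show that the exponent in Theorem 1 is optimal for additive games.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is an additive game $I$ with $n$ agents and $\kappa(I)\le n^{1/2+\varepsilon}$. Its utilities are integers of absolute value at most $n^{O_\varepsilon(1)}$.*

We first construct an auxiliary *committee game*. The idea is as follows. Every committee contains *residents* and *guests*, and one of its guests is its *head*. A head would rather be an ordinary guest elsewhere. Another committee will take him unless one of its residents is linked to him. In that case, the linked resident can instead move to the head's committee. Either move increases a quantity that is recorded in the composition of the receiving committee and that all its members value. This provides the unanimous consent needed for blocking.

**The agents.** Fix a large $N$ and the objects from Lemmas 1 and 2. Let
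$$R=2(k+1)m,\qquad M=(m+1)(D+2).$$
Note that $R<N\le2^d$.

The agents are divided into *roles*, each containing $N$ agents. The roles are bundled into *groups*, and each group has a *quota*.

- The *bosses* $B$ form one role and one group, with quota $1$.
- The *deputies* form one role and one group, with quota $d$.
- Each set $G_i$ of *residents* forms one role and one group, with quota $r$.
- The *guests* $Y$ and the *fillers* are two roles that together form one group, with quota $R$.
- There are $D+2d$ *state bits*. Each has two groups of *bit agents*, the first with quota $3$ and the second with quota $4$. Each of these groups consists of a plus role and a minus role.
- Each equation in (1) below has two groups of *inspectors*. Each of these groups consists of one role and has quota $1$.

There are $\rho\le N^{o(1)}$ roles. We identify both the deputies and the guests with copies of $W$. Thus $\Gamma(b)$ specifies the deputies and the guests *adjacent* to a boss $b$. We write $A(g)$ for the guests linked to a resident $g$, and $A(y)$ for the residents linked to a guest $y$.

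A *committee* is a coalition that contains exactly the quota of every group. All committees have the same size. Let $Z\le N^{1/2+o(1)}$ be the maximum of this size and $2z$. For a committee $C$, let $X(C)$ be its set of $m$ residents and $Y(C)$ its set of guests.

**The state of a committee.** For a state bit $\beta$, let $p_\beta$ and $p'_\beta$ be the numbers of plus agents that $C$ contains from the first and second group of $\beta$. The value of the bit is $p_\beta-1$. The first $D$ bits form a string $\lambda$. The other bits encode two integers $s$ and $t$ in binary, with $d$ bits each. The inspectors will enforce the equations
$$p'_\beta=2p_\beta-1\quad\text{for every state bit }\beta,\qquad t=|Y(C)|. \tag{1}$$
The *potential* of $C$ is
$$\Phi(C)=Rs+t.$$

Because of the quotas, (1) forces $(p_\beta,p'_\beta)\in\{(1,1),(2,3)\}$. So every bit has value $0$ or $1$, and all four of its roles occur in $C$. Flipping a bit requires one new agent in its first group and two new agents in its second group. This gives the following.

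**Observation 2.** *Given three disjoint committees satisfying (1), the state bits of one of them can be set to arbitrary values by replacing some of its bit agents with bit agents from the other two.*

**The utilities.** Each member $a$ of a committee $C$ has an integer *score* $\sigma_a(C)$:

| Agent | Score |
|---|---|
| boss $b$ | $\lvert Y(C)\cap\Gamma(b)\rvert-1$ |
| deputy $a$ | $-\lvert\{b\in C\cap B:a\notin\Gamma(b)\}\rvert$ |
| resident $g$ | $\sum_{c\in S_g}\lambda(c)-\lvert Y(C)\cap A(g)\rvert$ |
| guest $y$ | $\lvert X(C)\cap A(y)\rvert-s-(m+1)\operatorname{dist}(\lambda,\lambda_y)+M\,\lvert\{b\in C\cap B:y\notin\Gamma(b)\}\rvert$ |
| the two inspectors of an equation $u=v$ | $u-v$ and $v-u$, respectively |
| filler or bit agent | $0$ |

Here $\operatorname{dist}$ is the Hamming distance. A committee is *valid* if all its members have nonnegative scores. In particular, a valid committee satisfies (1), and its inspectors have score $0$.

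For each agent $a$, both $\sigma_a(C)$ and $2\Phi(C)$ are affine functions of the indicator vector of $C$, with integer coefficients. The score does not involve the group of $a$. To make the same true of the potential, an agent in the first group of a bit $\beta$ reads that bit as $(p'_\beta-1)/2$. Under (1), this is the same value.

We remove the constant term of each affine function by adding it to the coefficient of every boss. If $a$ is himself a boss, we use one fixed inspector group instead. This does not change the values on committees. We obtain additive functions $\sigma_a$ and $\varphi_a$, defined on all coalitions, with $\varphi_a(C)=2\Phi(C)$ for valid committees.

A third additive function $\pi_a$ enforces the quotas. Number the groups cyclically as $V_1,\dots,V_h$, with quotas $q_1,\dots,q_h$, and let $Q=12drR$. For $a\in V_j$ and $b\in V_i$, define the integer
$$\pi_a(b)=\begin{cases}0&\text{if }i=j,\\ (h-2)Q/q_i&\text{if }i=j+1,\\ -Q/q_i&\text{otherwise.}\end{cases}$$
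Then $\pi_a(C)=0$ for every committee $C$.

Choose an integer $K$ larger than $\sum_b|\varphi_a(b)|$ for all $a$. Then choose an integer $K'$ larger than $\sum_b|K\sigma_a(b)+\varphi_a(b)|$ for all $a$. The utilities of the committee game are
$$\mu_a=K'\pi_a+K\sigma_a+\varphi_a.$$
They vanish inside every group. With the smallest choices of $K$ and $K'$, they are bounded by a polynomial in $N$. Every member $a$ of a valid committee $C$ has utility
$$\mu_a(C)=K\sigma_a(C)+2\Phi(C),\qquad 0\le2\Phi(C)<K. \tag{2}$$

**Properties of the committee game.** We start with the structure of valid committees.

**Lemma 4.** *Let $C$ be a valid committee with state $(\lambda,s,t)$. Exactly one guest $w$ of $C$, called its head, is adjacent to its boss. Moreover,*
$$\lambda=\lambda_w,\qquad s\le|X(C)\cap A(w)|\le m,\qquad 1\le t<R/2.$$
*In particular, $C$ has more than $R/2$ fillers, and all its members have positive utility.*

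*Proof.* By the score of the boss, some guest $w$ is adjacent to him. The score of $w$ is
$$|X(C)\cap A(w)|-s-(m+1)\operatorname{dist}(\lambda,\lambda_w)\ge0.$$
Since $|X(C)|=m$ and $s\ge0$, this gives $\lambda=\lambda_w$ and the bound on $s$. The codes are distinct, so $w$ is unique.

By the residents' scores, each resident is linked to at most $k$ guests of $C$. Hence at most $km$ guests of $C$ are linked to a resident of $C$. By Lemma 2(b), fewer than $m$ are not. Thus $1\le t<(k+1)m=R/2$. Finally, $\Phi(C)\ge1$, so the utilities are positive by (2). ∎

Next, we show that agents from different groups can cooperate only in valid committees.

**Lemma 5.** *Every IR coalition that meets at least two groups is a valid committee.*

*Proof.* Let $C$ be such a coalition, and put $\xi_j=|C\cap V_j|/q_j$. By the choice of $K'$, we have $\pi_a(C)\ge0$ for all $a\in C$. So every group $V_j$ that meets $C$ satisfies
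$$(h-2)\xi_{j+1}-\sum_{i\ne j,j+1}\xi_i\ge0. \tag{3}$$

If $C$ misses some group, then there is an index $j$ with $\xi_j>0=\xi_{j+1}$. Since $C$ meets a second group, (3) fails for this $j$. Hence $C$ meets every group.

The left-hand sides of (3) sum to zero, so each is zero. Writing $\bar\xi$ for the mean of the $\xi_j$, this says
$$(h-1)(\xi_{j+1}-\bar\xi)=-(\xi_j-\bar\xi).$$
As $h\ge3$, going around the cycle gives $\xi_j=\bar\xi$ for all $j$. The bosses have quota $1$, so $\bar\xi$ is a positive integer.

Now $\pi_a(C)=0$ for all $a\in C$, and the choice of $K$ gives $\sigma_a(C)\ge0$. In particular, each of the $\bar\xi d$ deputies in $C$ is adjacent to each of the $\bar\xi$ bosses in $C$. Lemma 1(a) implies $\bar\xi=1$. Thus $C$ is a valid committee. ∎

Valid committees are also easy to form.

**Lemma 6.** *Every set containing at least $Z$ agents of each role contains a valid committee with $(s,t)=(0,1)$.*

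*Proof.* At least $2z$ bosses are available. Apply Lemma 1(b) to the available deputies and to the available guests. Some available boss $b$ is then adjacent to $d$ available deputies and to an available guest $w$.

Take these agents, $R-1$ fillers, and arbitrary residents and inspectors according to the quotas. Add bit agents that encode $(\lambda_w,0,1)$ in accordance with (1). A resident linked to $w$ has score $k-1\ge0$. All other scores are nonnegative directly from their definitions. ∎

The next lemma is the main step. It shows that only a few valid committees can coexist, however they are chosen.

**Lemma 7.** *The union of any $2d+4$ disjoint valid committees contains a valid committee that each of its members strictly prefers to his current one.*

*Proof.* Order the committees as $C_1,\dots,C_{2d+4}$ by nondecreasing potential. We use $C_1$ and $C_2$ as sources of bit agents and fillers.

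The last $2d$ committees have distinct heads. By Lemma 1(a), these heads are not all adjacent to the bosses of both $C_3$ and $C_4$. Hence there are $C\in\{C_3,C_4\}$ and $E\in\{C_5,\dots,C_{2d+4}\}$ such that the head $w$ of $E$ is not adjacent to the boss of $C$. We have
$$\Phi(C_1),\Phi(C_2)\le\Phi(C)\le\Phi(E).$$

By (2), an agent who moves between valid committees strictly gains if his score increases. He also strictly gains if his score does not decrease and the potential increases. We distinguish two cases.

*Case 1: No resident of $C$ is linked to $w$.* Let $(\lambda,s,t)$ be the state of $C$. Form $C'$ from $C$ by replacing a filler with $w$ and changing the state to $(\lambda,s,t+1)$, using Observation 2. Then $C'$ satisfies (1), and $\Phi(C')=\Phi(C)+1$.

The guest $w$ is neither adjacent to the boss nor linked to a resident of $C$. Hence all retained members keep their scores. The recruited bit agents have score $0$ before and after the move. All these agents see a strictly larger potential.

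The score of $w$ in $E$ is at most $m$. His score in $C'$ is at least
$$M-m-(m+1)D=m+2.$$
Thus $C'$ is valid, and all its members strictly gain.

*Case 2: Some resident $g$ of $C$ is linked to $w$.* Let $g\in G_i$. By Lemma 2(a), at most $r$ members of $G_i$ are linked to $w$. One of them, namely $g$, is outside $E$. Since $E$ contains $r$ members of $G_i$, some $g'\in E\cap G_i$ is not linked to $w$.

Let $(\lambda_w,s,t)$ be the state of $E$. Form $E'$ from $E$ as follows:

- replace $g'$ with $g$;
- replace all guests other than $w$ with fillers from $C_1$;
- change the state to $(\lambda_w,s+1,1)$, using Observation 2.

By Lemma 4, there are enough fillers, and $s+1<2^d$. The committee $E'$ satisfies (1), and
$$\Phi(E')-\Phi(E)=R+1-t>0.$$
So every member of $E'$ sees a strictly larger potential. It remains to check that no score decreases.

The boss, deputies, inspectors, fillers, and bit agents have score $0$ before and after the move. The retained residents do not lose, because $\lambda$ is unchanged and guests are only removed. The score of $w$ is unchanged, because both $s$ and his number of linked residents increase by one.

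Finally, $g$ has score $k-1$ in $E'$. His score in $C$ is at most $k-1$. Indeed, either the string $\lambda$ of $C$ has a zero in $S_g$, or, by Lemma 4, $g$ is linked to the head of $C$. Thus $E'$ is valid, and all its members strictly gain. ∎

**Overlaying committee games.** We now combine copies of the committee game so that the controller cannot escape by deleting a role.

*Proof of Theorem 2.* Fix $0<\eta<\min\{\varepsilon/2,1/10\}$, let $\gamma$ be given by Lemma 3, and let $n_0$ be a sufficiently large constant. We define games $I_n$ recursively. For $n<n_0$, all utilities are zero.

Let $n\ge n_0$. Put $T=\lceil n^\eta\rceil$ and $n'=\lceil n/T\rceil$. Divide the agents as evenly as possible into $T$ *types*, identified with $[T]$. Take the committee game with $N=n$. It has $\rho\le n^{o(1)}\le T^\gamma$ roles, so Lemma 3 gives at most $L$ lines on the types, colored by roles.

For each line $\ell$, embed the agents whose types lie on $\ell$ injectively into the committee game, sending the agents of type $\tau$ into role $\chi_\ell(\tau)$. This is possible because every role has $n$ agents. We define two kinds of utilities.

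- *Outer utilities.* Between agents whose types lie on a common line, use the utilities of the committee game under that line's embedding. Inside a type, these are zero for every line. For distinct types, the line is unique. Between agents of non-collinear types, use a negative integer whose absolute value exceeds $n$ times the largest utility of the committee game.
- *Inner utilities.* Embed each type into $I_{n'}$ and use the utilities of that game. Between different types, inner utilities are zero.

Let $\omega$ be the largest absolute value of an inner utility. The utilities of $I_n$ are
$$(2n\omega+1)\cdot\text{outer}+\text{inner}.$$
Hence agents compare coalitions by outer utility first, and use inner utility only to break ties.

Let $\Pi$ be a CS partition of a subgame of $I_n$. Since $\Pi$ is IR, every agent has nonnegative outer utility. Therefore the types in any coalition of $\Pi$ are pairwise collinear. By Lemma 3(a) and Lemma 5, each coalition of $\Pi$ either is a valid committee on some line, or has outer utility zero between every two of its members. Call the agents in coalitions of the second kind *idle*.

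**Claim 2.1.** *At most $L(2d+3)Z$ agents of $\Pi$ are not idle.*

*Proof.* If $\Pi$ had $2d+4$ valid committees on one line, Lemma 7 would give a coalition that strictly increases the outer utility of all its members. This coalition would block $\Pi$. There are at most $L$ lines, and each committee has at most $Z$ members. ⋄

**Claim 2.2.** *Fewer than $L$ types contain $Z$ or more idle agents.*

*Proof.* Otherwise, by Lemma 3(b), some line has at least $Z$ idle agents in every role. By Lemma 6, some of these agents form a valid committee. By Lemma 4, their outer utilities rise from zero to positive values, so they block $\Pi$. ⋄

**Claim 2.3.** *Every type contains at most $\kappa(I_{n'})$ idle agents.*

*Proof.* Restrict $\Pi$ to the idle agents of the type. The utility of each such agent under $\Pi$ equals his inner utility in the restricted partition. Outer utilities vanish inside the type. So a coalition that blocks the restricted partition in the inner game also blocks $\Pi$. Hence the restricted partition is CS in a subgame of $I_{n'}$. ⋄

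Together, the claims give
$$\kappa(I_n)\le L(2d+3)Z+TZ+L\,\kappa(I_{n'})\le n^{1/2+2\eta}+T^{1/2+\eta}\kappa(I_{n'}). \tag{4}$$
The second inequality holds for $n\ge n_0$ because $L\le T$ and $Z\le n^{1/2+o(1)}$.

We show by induction that $\kappa(I_n)\le n_0\,n^{1/2+2\eta}$. This is trivial for $n<n_0$. For $n\ge n_0$, we have $n'\le2n/T$ and $T^\eta\ge4$. So (4) yields
$$\kappa(I_n)\le(1+2n_0T^{-\eta})\,n^{1/2+2\eta}\le n_0\,n^{1/2+2\eta}.$$
As $2\eta<\varepsilon$, this proves the bound for all large $n$.

Finally, the largest absolute utility of $I_n$ is at most $n^{O(1)}(\omega+1)$, and $n'\le n^{1-\eta/2}$. Summing the geometric series in the exponent bounds the utilities by $n^{O(1/\eta)}$. ∎

**Remark 1.** For fixed $\eta$, the game $I_n$ can be sampled in polynomial time. At a recursion level with $n\ge n_0$ agents, the random choices fail with probability at most $1/n$. The number of agents at least halves from each level to the next. So the total failure probability is at most $2/n_0<1/3$.

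## 5 Hardness of Approximation

By Theorem 1, the number $\sqrt n$ approximates $\kappa(I)$ from below within a factor $\sqrt n$. In this section, we show that improving this exponent is hard. The reduction stores a truth assignment in every committee.

**Theorem 3.** *Fix $\varepsilon\in(0,1/4)$. For additive games with $n$ agents and polynomially bounded integer utilities, distinguishing*
$$\kappa(I)\ge n^{1-\varepsilon}\qquad\text{from}\qquad\kappa(I)\le n^{1/2+\varepsilon}$$
*is $\Sigma_2^P$-hard under bounded-error randomized polynomial-time reductions. Consequently, for every fixed $\delta>0$, approximating Max Stable Subgame within a factor $n^{1/2-\delta}$ is hard in the same sense.*

*Proof.* We reduce from the following $\Sigma_2^P$-complete problem [22].

> **Input:** A Boolean formula $\psi(\mathbf x,\mathbf y)$.
> **Question:** Is there an assignment $\mathbf x$ such that $\psi(\mathbf x,\mathbf y)$ is false for all $\mathbf y$?

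We construct $I_n$ as in Theorem 2, with the following changes to the committee game at the top level of the recursion.

- For each variable of $\mathbf x$, add a group with quota $1$ and two roles, *true* and *false*. Its agents have score $0$. Every committee $C$ now determines an assignment $\mathbf x(C)$.
- Add a state bit for each variable of $\mathbf y$.
- Take a NAND circuit of size $O(|\psi|+\log n)$ for the condition
$$(s,t)=(0,1)\quad\text{or}\quad\psi(\mathbf x(C),\mathbf y)\text{ is true}. \tag{5}$$
For each gate with inputs $v_1,v_2$, add two state bits $v,v'$ and the equation $v_1+v_2+2v=2+v'$. Also require the output bit to equal $1$.

A gate equation has a solution $v'\in\{0,1\}$ exactly when $v=\operatorname{NAND}(v_1,v_2)$. Every new bit gets its two groups and its equation from (1), and every new equation gets two inspector groups. The utilities are then defined as before.

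We choose $n$ polynomial in $|\psi|$ and large enough that the number of roles is at most $T^\gamma$ and the committee size grows by at most $\sqrt n$. The reduction runs in polynomial time. By Remark 1, its random choices succeed with probability at least $2/3$. Assume that they do.

Every valid committee now satisfies (5). Conversely, whenever (5) holds, the gate bits can be set to satisfy the new equations. Lemmas 4 and 5 hold with the same proofs. So does Lemma 6, because the committee constructed there has $(s,t)=(0,1)$. That construction works for any assignment $\mathbf x$, and it needs only the corresponding role from each variable group.

**Claim 3.1.** *If $\psi$ is a No-instance, then $\kappa(I_n)\le n^{1/2+\varepsilon}$.*

*Proof.* For every $\mathbf x$, some $\mathbf y$ makes $\psi$ true. In either case of the proof of Lemma 7, keep the variable agents of the committee being modified. When changing its state, also write a satisfying assignment $\mathbf y$ and the corresponding gate values. Observation 2 permits this.

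All new equations then hold. Every member from a new group has score $0$ before and after the move, and sees a larger potential. Hence Lemma 7 remains true, and so does (4). The bound follows as in Theorem 2. ⋄

**Claim 3.2.** *If $\psi$ is a Yes-instance, then $\kappa(I_n)\ge n^{1-\varepsilon}$.*

*Proof.* Let $\mathbf x^*$ be an assignment for which $\psi(\mathbf x^*,\cdot)$ is unsatisfiable. By Lemma 3(b), some line contains every color. On this line, select one type for each role, omitting the variable roles that disagree with $\mathbf x^*$.

Using Lemma 6, repeatedly remove a valid committee from the selected types, until one of them has fewer than $Z$ agents left. Let $\Pi$ be the family of removed committees, and let $U$ be its union. For large $n$,
$$|U|\ge\lfloor n/T\rfloor-Z\ge n^{1-\varepsilon}.$$

Suppose that $C\subseteq U$ blocks $\Pi$. All agents have positive outer utility under $\Pi$, so all members of $C$ have positive outer utility in $C$. Thus $C$ meets at least two groups, and it is a valid committee by Lemma 5. Since $\mathbf x(C)=\mathbf x^*$, condition (5) forces $(s,t)=(0,1)$.

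Consider an inspector $a\in C$. In both $C$ and $\Pi(a)$, his score is $0$ and the potential is $1$, so his outer utility is the same. His group has quota $1$, so neither coalition contains another agent of his type. His inner utility is therefore zero in both. He is indifferent, which contradicts the assumption that $C$ blocks. Hence $\Pi$ is CS in $I_n[U]$. ⋄

The two claims prove the gap statement. Taking $\varepsilon<\delta/2$ gives the approximation statement. ∎

The same constructions work when agents average their utilities.

**Corollary 1.** *Theorems 2 and 3 also hold for fractional hedonic games with asymmetric utilities of both signs.*

*Proof.* Use the same utilities. The IR coalitions do not change. Comparisons between committees do not change either, because all committees have the same size. This covers Claim 2.1.

An agent with outer utility at most zero has average utility at most $\omega$. An agent with positive outer utility has average utility at least $(2n\omega+1-n\omega)/n>\omega$. So he still prefers positive outer utility to nonpositive outer utility, as needed in Claims 2.2 and 3.2.

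In Claim 2.3, restricting an idle agent's coalition to his type preserves his utility sum, which is nonnegative. Hence it does not decrease his average. So a coalition that blocks the restricted partition still blocks $\Pi$. The rest of the proofs is unchanged. ∎

## 6 Conclusion

A controller who needs a core stable partition can always keep $\sqrt n$ agents, and in some additive games he can keep only $n^{1/2+o(1)}$. Thus additive games have the same worst-case exponent as unrestricted hedonic games. The exponent $1/2$ is also the threshold for approximating the number of agents that can be kept, unless $\Sigma_2^P\subseteq\mathsf{BPP}$.

Several questions remain open. First, our enforcement of quotas relies on asymmetric utilities, and we do not know whether a constant fraction of the agents can always be kept in symmetric additive games. Second, our blocking coalitions exchange many agents at once, so they give no upper bound for individual stability. Third, Theorem 1 is an existence result, and it does not give an efficient algorithm for finding the $\sqrt n$ agents. Finally, it would be interesting to remove the factor $n^{o(1)}$ from the upper bound and the randomness from Theorem 3.

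## A Additional Material for Section 3

### A.1 Proof of Lemma 1

Include each edge independently with probability $p=N^{-1/2}$. The probability that (a) fails is at most
$$N^2\binom N{2d}p^{4d}\le\frac{N^2}{(2d)!}\le N^{-3}$$
for large $N$.

If (b) fails, then some $z$-element sets $B'\subseteq B$ and $W'\subseteq W$ span fewer than $dz$ edges. For fixed $B'$ and $W'$, the expected number of edges is $pz^2\ge32dz$. By the Chernoff bound, the probability of getting at most half the expectation is at most $\exp(-4dz)\le N^{-4z}$. There are at most $N^{2z}$ choices of the two sets. So the total failure probability is at most $N^{-3}+N^{-2z}\le N^{-2}$. ∎

### A.2 Proof of Lemma 2

Let $d=\lceil\log N\rceil$, and put
$$k=\lceil\tfrac12\log N\rceil,\qquad \alpha=\lceil\sqrt{\log N}\rceil,\qquad q=2^\alpha,$$
$$r=4q\,2^k,\qquad \Delta=8qd,\qquad D=\Delta kq+d.$$
These parameters have the required sizes.

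For large $N$, we have $k\le q$. Fix $k$ elements of the field $\mathbb F_q$. There are $q^\alpha\ge N$ polynomials of degree less than $\alpha$. Their graphs over the fixed elements are $k$-element subsets of a set of size $kq$, and any two share at most $\alpha-1$ points. This is the design of [20].

Divide the first $\Delta kq$ coordinates into $\Delta$ blocks of size $kq$. Assign $N$ of these subsets in block $i$ to the elements of $G_i$.

For each $y\in Y$, choose the blocks of $\lambda_y$ independently and uniformly at random. If block $i$ links $y$ to more than $r$ elements of $G_i$, reset that block to zero. Write the index of $y$ in the last $d$ coordinates. The codes are then distinct, and (a) holds.

For (b), fix $y$, a block $i$, and a set $X_i\subseteq G_i$ of size $r$. Before resetting, the expected number of elements of $G_i$ linked to $y$ is $N2^{-k}\le2^k$. By Markov's inequality, the block is reset with probability at most $1/(4q)$.

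Let $J$ count the elements of $X_i$ linked to $y$ before resetting, and let $\nu=\mathbb E[J]=4q$. Two distinct elements are both linked to $y$ with probability at most $2^{-2k}q/2$. Hence $\mathbb E[J^2]\le\nu+\nu^2q/2$, and
$$\Pr[J>0]\ge\frac{\nu^2}{\mathbb E[J^2]}\ge\frac1q.$$
After resetting, $y$ is therefore linked to an element of $X_i$ with probability at least $1/(2q)$.

The blocks are independent. So for a fixed $X=\bigcup_iX_i$, the probability that $y$ is linked to no element of $X$ is at most
$$\exp(-\Delta/(2q))\le N^{-4}.$$
These events are independent for different $y$. There are at most $N^m$ choices of $X$ and at most $N^m$ choices of $m$ elements of $Y$. Thus (b) fails with probability at most $N^{2m}N^{-4m}\le N^{-2}$. ∎

### A.3 Proof of Lemma 3

Choose an integer $f\ge3$ with $1/(2f-2)\le\eta/2$, and put
$$\gamma=\frac{\eta}{4(f+1)},\qquad H=\lceil(fT)^{1/(2f-2)}\rceil,\qquad J=\lceil3\rho\ln T\rceil.$$
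The vectors in $[H]^f$ have at most $fH^2$ different squared lengths. So some sphere centered at the origin contains a set $S\subseteq[H]^f$ of at least $H^{f-2}/f$ vectors. Then $|[H]^f\times S|\ge T$. Identify the points of $[T]$ with $T$ distinct pairs $(x,a)\in[H]^f\times S$.

For $j\in[J]$ and $v\in\mathbb Z^f$, the *line* $(j,v)$ consists of the points with $x+ja=v$. We call $j$ its *direction* and discard empty lines. Every point lies on exactly one line of each direction. The number of lines is at most
$$J\big((J+1)H\big)^f\le T^{1/2+3\eta/4+o(1)}\le L$$
for large $T$.

Two equations $x+ia=v$ and $x+ja=v'$ with $i\ne j$ determine $(x,a)$. Hence two points share at most one line. Moreover, distinct points on a line have distinct second components.

Suppose that three points $(x,a)$, $(x',a')$, $(x'',a'')$ are pairwise collinear but do not lie on one line. Their three connecting lines are distinct and meet pairwise, so they have distinct directions $i,j,l$. We have
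$$x-x'=i(a'-a),\qquad x'-x''=j(a''-a'),\qquad x''-x=l(a-a'').$$
Adding these equations gives
$$(l-i)a+(i-j)a'+(j-l)a''=0.$$
The coefficients are nonzero and sum to zero. Thus three distinct points of a sphere lie on a Euclidean line, which is impossible. It follows that every pairwise collinear set lies on the line through any two of its points. This proves (a).

For (b), color the points of each line uniformly at random, independently for all points and lines. For a fixed set $P$ of $L$ points, the probability that $P\cap\ell$ misses a color on every line $\ell$ is at most
$$\prod_\ell\rho\,(1-1/\rho)^{|P\cap\ell|}\le\rho^L\exp(-JL/\rho)\le T^{-2L}.$$
There are at most $T^L$ choices of $P$. So (b) fails with probability at most $T^{-L}$. ∎
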